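\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OCal}{\mathcal{O}}
\newcommand{\UCal}{\mathcal{U}}

\title{The Price of Feasibility in Strongly Monotone Generalized Nash Equilibrium Problems with Shared Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of enforcing shared linear constraints in strongly monotone generalized Nash equilibrium problems. The goal is a profile that violates the constraints by at most $\delta$ and is an $\epsilon$-equilibrium once the right-hand sides are shifted just enough to make it feasible. An algorithm receives a feasible starting point and an oracle for gradients, products with the constraint matrices, and each player's entire feasible response set. For a fixed condition number $\kappa>1$, bounded data and multipliers, and unrestricted dimension, we prove that the deterministic oracle complexity is
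\[
\Theta\left(\min\left\{\delta^{-1/2},\ \epsilon^{-\frac{\pi}{2\arcsin(1/\kappa)}}\right\}\right)\qquad\text{for } 0\le\delta\le\epsilon \text{ as } \epsilon\to0 .
\]
The first term is the rate of penalty methods. The second is the cost of exact feasibility, and we attain it by a projected gradient method with power-law memory. The lower bound uses two-player quadratic games. For $\delta=0$, it also bounds the rounds of randomized protocols in which the players know their own constraint data and exchange short messages.
\end{abstract}

\section{Introduction}
In a Nash equilibrium problem, the players interact through their costs. In a \emph{generalized Nash equilibrium problem} (GNEP), they also restrict one another's choices. The most common restriction is a shared constraint~\citep{Rosen}, such as the capacity of a network link or a cap on emissions; see~\citet{FK} for a survey.

\citet{JLZ} proved global complexity bounds for nonlinear GNEPs with shared linear constraints (NGNEPs). For strongly monotone games, their quadratic penalty and augmented Lagrangian methods need $\tilde O(\epsilon^{-1/2})$ gradient evaluations. A single tolerance $\epsilon$ controls both the incentive to deviate and the constraint violation, and the rate agrees with known lower bounds for one-player problems.

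These two errors have different meanings. A profile with a small incentive error can be played, whereas a profile that exceeds a physical capacity cannot. For one player, feasibility is no obstacle once we can project onto that player's feasible set. The corresponding assumption in a game is that we can project onto each player's feasible set while the rivals stay fixed. Best-response and projection methods for GNEPs rely on this kind of access. This leads to our question: \textit{Given a feasible starting point and access to every player's feasible responses, how far can the constraint violation be reduced, and at what cost?}

\subsection{Contribution}
We answer this question up to constant factors for deterministic algorithms and strongly monotone NGNEPs. Let $\kappa>1$ be the ratio of the Lipschitz constant to the strong monotonicity modulus, and define
\begin{equation}\label{eq:sigma}
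\sigma=\tfrac{2}{\pi}\arcsin(1/\kappa)\in(0,1).
\end{equation}
We write $\delta$ for the constraint violation and $\epsilon$ for the incentive error. The following statements fix $\kappa$ and the bounds on the data, and place no restriction on the dimension.

\begin{inftheorem}[Theorem~\ref{thm:upper}]
From a feasible starting point, the fractional relaxation method finds an exactly feasible $\epsilon$-equilibrium in $O(\epsilon^{-1/\sigma})$ iterations. Each iteration uses one gradient evaluation and one projection per player.
\end{inftheorem}

\begin{inftheorem}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}]
Suppose that the multipliers are bounded and that the oracle returns gradients, matrix-vector products and entire response sets. For $0\le\delta\le\epsilon$, the deterministic complexity from a feasible starting point is $\Theta(\min\{\delta^{-1/2},\epsilon^{-1/\sigma}\})$.
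\end{inftheorem}

Thus penalty methods remain optimal, even with response sets available, until $\delta$ falls to the order of $\epsilon^{2/\sigma}$. Beyond that point, exact feasibility costs only a constant factor more. The exponent $1/\sigma$ equals $2$ for $\kappa=\sqrt2$, equals $3$ for $\kappa=2$, and grows like $\pi\kappa/2$. In particular, the $\tilde O(\epsilon^{-1/2})$ guarantee of~\citet{JLZ} cannot be extended to exactly feasible outputs in this model for any $\kappa>1$.

The condition number enters the exponent because of the interaction between players. With one player, or with projections onto the joint feasible set, projected gradient steps converge linearly. In a game with a bounded exact potential, $O(1/\epsilon)$ improving best responses suffice. Our upper and lower bounds both come from one inequality for fractional differences. The algorithm uses the difference of order $\sigma$, and the hard game uses the difference of order $1-\sigma$.

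The oracle lower bound has two restrictions. It concerns deterministic algorithms, and its response sets are those of the unperturbed constraints, which may be empty at infeasible profiles. For $\delta=0$, Theorem~\ref{thm:comm} gives a version that allows randomization and involves no oracle. Two players who know their own constraint data need $\Omega(\epsilon^{-1/\sigma})$ messages in the worst case if the message length is polynomial in the number of linear constraints and of cost-coupling variables.

\subsection{Related work}
The closest work is that of~\citet{JLZ}, whose problem class and incentive measure we adopt. Their analysis builds on penalty and augmented Lagrangian methods in optimization~\citep{LM,Xu}. \citet{OX} prove lower bounds for linearly constrained optimization with gradients and matrix-vector products. Those instances have one player, so a single call to our oracle would reveal their feasible set.

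Several methods maintain feasibility under additional access or structure. Relaxation methods for normalized equilibria~\citep{UR,HK} solve subproblems over the joint feasible set, as does a recent proximal best-response scheme~\citep{Corr}. \citet{NS} use projections onto moving sets and obtain linear convergence, provided that the projection depends on the current profile with Lipschitz constant below $1/\kappa$. \citet{FPS} study best responses in generalized potential games. For potential games with a strictly feasible start and a constraint qualification, \citet{JK} obtain an $O(\epsilon^{-3})$ bound from gradients alone. We know of no published dimension-free bound for response-set methods that covers all strongly monotone games with shared constraints.

Our proofs use several established ideas. The sector bound for fractional powers is classical~\citep{Kato}, as is the enlarged stability region of fractional-order dynamics~\citep{Mat}. Pairing a monotone nonlinearity with a convolution is the multiplier method of~\citet{ZF}, which has been applied to optimization and games by~\citet{LRP} and~\citet{ZBLG}. Hiding a chain of equations by an adaptive rotation follows~\citet{Nem} and~\citet{OX}. Games that reward moving one level beyond the rival appear in lower bounds for the double oracle method~\citep{ZS}. Our communication bound is a reduction from pointer chasing~\citep{NW,MYZ}.

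\subsection{Organization}
Section~\ref{sec:prelim} introduces the games, the oracle, the solution concept and fractional differences. Section~\ref{sec:results} presents the algorithms and the hard game, and then states the complexity bounds. Section~\ref{sec:conclu} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We first describe the games and the information available to an algorithm. We then separate the two tolerances and state the inequality behind our results.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for Euclidean and spectral norms. For $P\succ0$, we set $\|u\|_P^2=u^\top Pu$. The all-ones vector is $\one$, and $\Pi_C$ is the projection onto $C$. Maxima, minima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. We read $c/0$ as $+\infty$ for $c>0$.

\subsection{Problem setup}
Player $\nu\in[N]$ chooses $x^\nu$ from a simple compact convex set $\hat X_\nu$ and has a continuously differentiable cost $\theta_\nu(x^\nu,x^{-\nu})$. Let $\hat X=\prod_\nu\hat X_\nu$, $v_\nu=\nabla_\nu\theta_\nu$ and $v=(v_1,\dots,v_N)$. The feasible set and the \emph{response sets} are
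\[
X=\{x\in\hat X: Ax\le b,\ Ex=d\},\qquad X_\nu(x^{-\nu})=\{y:(y,x^{-\nu})\in X\}.
\]
\citet{JLZ} assign constraints to groups of players. Stacking the groups gives the description above and leaves the response sets at feasible profiles unchanged. Our hard games have a single group.

\begin{definition}\label{def:class}
Fix positive parameters $\alpha,L,D,G,R,\Lambda$ with $\kappa=L/\alpha>1$ and $G\ge LD$. We consider NGNEPs that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The map $v$ is $\alpha$-strongly monotone and $L$-Lipschitz on $\hat X$.
\item[(A2)] The diameter of $\hat X$ is at most $D$, and a point $x_0\in X$ with $\|v(x_0)\|\le G$ is given.
\item[(A3)] We have $\|A\|^2+\|E\|^2\le R^2$. There are $x^\star\in X$, $\lambda^\star\ge0$ and $\mu^\star$ with $\|(\lambda^\star,\mu^\star)\|\le\Lambda$ such that $(\lambda^\star)^\top(Ax^\star-b)=0$ and
\[
(x-x^\star)^\top\big(v(x^\star)+A^\top\lambda^\star+E^\top\mu^\star\big)\ge0\quad\text{for all }x\in\hat X .
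\]
\end{enumerate}
\end{definition}

Condition (A3) bounds the matrices and the multipliers of the variational equilibrium. The constants of~\citet{JLZ} depend on these same quantities.

\begin{definition}[Oracle]
An algorithm knows the parameters, the sets $\hat X_\nu$, and the vectors $b$, $d$ and $x_0$. A \emph{call} at $(x,\lambda,\mu)$ returns $Ax$, $Ex$, $A^\top\lambda$ and $E^\top\mu$. If $x\in\hat X$, it also returns $v(x)$ and the sets $X_\nu(x^{-\nu})$ for all $\nu$. Computation between calls is unrestricted.
\end{definition}

\subsection{Solution concept}
For $\bar x\in\hat X$, define the constraint residual and the \emph{admissible deviations} by
\begin{align*}
r(\bar x)&=\big(\|(A\bar x-b)_+\|^2+\|E\bar x-d\|^2\big)^{1/2},\\
Y_\nu(\bar x)&=\{y\in\hat X_\nu: A(y,\bar x^{-\nu})\le\max\{b,A\bar x\},\ E(y,\bar x^{-\nu})=E\bar x\}.
\end{align*}
The set $Y_\nu(\bar x)$ is the response set after the right-hand sides have been shifted just enough to make $\bar x$ feasible. It is convex and contains $\bar x^\nu$. If $\bar x\in X$, it equals $X_\nu(\bar x^{-\nu})$.

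\begin{definition}\label{def:sol}
Let $\bar x\in\hat X$ satisfy $r(\bar x)\le\delta$. It is a \emph{$(\delta,\epsilon)$-equilibrium} if
\[
\theta_\nu(\bar x)-\theta_\nu(y,\bar x^{-\nu})\le\epsilon\quad\text{for all $\nu$ and all }y\in Y_\nu(\bar x).
\]
It is a \emph{$(\delta,\epsilon)$-solution} if
\[
(\bar x^\nu-y)^\top v_\nu(y,\bar x^{-\nu})\le\epsilon\quad\text{for all $\nu$ and all }y\in Y_\nu(\bar x).
\]
\end{definition}

By convexity, every $(\delta,\epsilon)$-equilibrium is a $(\delta,\epsilon)$-solution. We prove upper bounds for equilibria and lower bounds for solutions.

\begin{remark}
Definition~2.4 of~\citet{JLZ} imposes the second inequality for every deviation that meets the feasibility tolerance. Those deviations include $Y_\nu(\bar x)$, so our lower bounds also apply to their notion with the two tolerances separated. When $\delta=0$, the two sets of deviations coincide.
\end{remark}

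\subsection{Fractional differences}
For $s\in(0,1)$, expand $(1-\zeta)^s=1-\sum_{j\ge1}c_j\zeta^j$. The coefficients $c_j$ are positive and sum to one. Let $\tau_t=\sum_{j>t}c_j$ and $\Gamma_T=\sum_{t=0}^{T-1}\tau_t$. For finitely supported sequences $a,p:\mathbb Z\to\br^n$, define
\[
B_s(p,a)=\sum_{t\in\mathbb Z}p_t^\top\Big(a_t-\sum_{j\ge1}c_ja_{t-j}\Big),\qquad
B_s^\pm(p,a)=\tfrac12\big(B_s(p,a)\pm B_s(a,p)\big).
\]
The following facts are standard. Appendix~\ref{app:frac} contains a short proof.

\begin{lemma}\label{lem:frac}
We have $\tau_t=\prod_{i=1}^t\frac{i-s}{i}$ and $\Gamma_T=\prod_{i=1}^{T-1}\frac{i+1-s}{i}\le3T^{1-s}$. Moreover,
\begin{align}
B_s^+(p,a)&=\tfrac12\sum_{j\ge1}c_j\sum_{t\in\mathbb Z}(p_t-p_{t-j})^\top(a_t-a_{t-j}),\label{eq:sym}\\
|B_s^-(p,a)|&\le\tan(\pi s/2)\sqrt{B_s^+(p,p)\,B_s^+(a,a)}.\label{eq:skew}
\end{align}
\end{lemma}

\section{Main Results}\label{sec:results}
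We describe one algorithm for each term of the complexity bound. We then introduce the game used in the lower bounds and state the theorems.

\subsection{Fractional relaxation method}
Simultaneous moves by several players can violate a shared constraint. Algorithm~\ref{alg:FR} therefore accepts one unilateral move in each iteration. The next profile is a convex combination of the starting point and all earlier moves, so every iterate is feasible.

\begin{algorithm}[!ht]
\caption{Fractional Relaxation Method}\label{alg:FR}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in X$, $\epsilon>0$, and the coefficients $c_j,\tau_t$ of order $s=\sigma$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $x_t=\tau_tx_0+\sum_{j=1}^tc_jz_{t-j}$.
\STATE Compute $y_t^\nu=\Pi_{X_\nu(x_t^{-\nu})}\big(x_t^\nu-\frac1{2L}v_\nu(x_t)\big)$ and $g_t^\nu=(x_t^\nu-y_t^\nu)^\top v_\nu(x_t)$ for all $\nu$.
\STATE Choose $\nu$ maximizing $g_t^\nu$, and set $g_t=g_t^\nu$ and $z_t=(y_t^\nu,x_t^{-\nu})$.
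\STATE If $2\kappa g_t\le\epsilon$, stop and output $x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights decay like $j^{-1-\sigma}$. The game need not have a potential, and the inequality $B_\sigma\ge0$ along the trajectory takes its place. The order $\sigma$ is chosen so that strong monotonicity exactly offsets the bound~\eqref{eq:skew} on the skew part.

\subsection{Penalty continuation method}
For larger $\delta$, we use a quadratic penalty method with warm starts. Algorithm~\ref{alg:PC} is a routine variant of the methods of~\citet{LM} and~\citet{JLZ}. We include it so that the final bound has no logarithmic gap.

\begin{algorithm}[!ht]
\caption{Penalty Continuation Method}\label{alg:PC}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $K$, $\eta=\alpha/L^2$, $q=\sqrt{1-\kappa^{-2}}$ and $\omega=(1+q)/2$.
\FOR{$k=0,1,\dots,K$}
\STATE Set $\epsilon_k=\omega^{2k}$ and $\Psi_k(z)=z^\top v(x_k)+\frac1{2\eta}\|z-x_k\|^2+\frac1{2\epsilon_k}r(z)^2$.
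\STATE Run accelerated projected gradient from $x_k$ to obtain $x_{k+1}\in\hat X$ with $\Psi_k(x_{k+1})\le\min_{\hat X}\Psi_k+\epsilon_k$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{A hard two-player game}\label{sec:game}
Fix $m\ge2$ and take the coefficients of order $s=1-\sigma$. Write $\Gamma=\Gamma_m$, so that $1\le\Gamma\le\min\{m,3m^\sigma\}$. Let $M\in\br^{m\times m}$ be lower triangular with
\[
M_{ii}=1/\Gamma,\qquad M_{ij}=-c_{i-j}/\Gamma\quad(i>j).
\]
Set $P=(M+M^\top)/2$ and $Q=(M-M^\top)/2$. Lemma~\ref{lem:matrix} shows that $P\succ0$.

We write the strategy of player $\nu\in\{1,2\}$ as $x^\nu=(P^{1/2}u^\nu,h^\nu)$, where $u^\nu\in\br^m$ and $h^\nu$ is an auxiliary vector. For $\gamma\in(0,\sigma/m]$, the costs are
\begin{equation}\label{eq:cost}
\theta_\nu(x)=\tfrac12\|u^\nu-\one\|_P^2+(u^\nu-\one)^\top Q(u^{-\nu}-\one)+\tfrac12\|h^\nu\|^2-\gamma\one^\top u^\nu .
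\end{equation}
Let $\OCal=\{u:1\ge u_1\ge\dots\ge u_m\ge0\}$. The players share the $4m$ inequalities that define
\begin{equation}\label{eq:U}
\UCal=\{(u^1,u^2)\in\OCal^2: u^\nu_{j+1}\le2u^{-\nu}_j\text{ for }\nu\in\{1,2\},\ j\in[m-1]\}.
\end{equation}
Thus a player can use coordinate $j+1$ only if the rival uses coordinate $j$. We show that some player can gain $\Omega(m^{-\sigma})$ until the last coordinate is used substantially. Further linear constraints tie $h^\nu$ to $u^\nu$. They prevent an algorithm from skipping ahead to the last coordinate.

\subsection{Iteration complexity bounds}
We begin with the upper bounds.

\begin{theorem}\label{thm:upper}
Under (A1) and (A2), Algorithm~\ref{alg:FR} outputs a $(0,\epsilon)$-equilibrium after at most
\[
\left\lceil\left(\frac{12\kappa GD}{\epsilon}\right)^{1/\sigma}\right\rceil
\]
oracle calls.
\end{theorem}

This bound requires no multipliers or constraint qualification. The number of players enters only through $\kappa$, $G$ and $D$. The proof applies unchanged to any closed convex shared set $X\subseteq\hat X$.

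\begin{proposition}\label{prop:penalty}
Assume (A1)--(A3) and $0<\delta\le\epsilon\le1$. For a suitable $K$, Algorithm~\ref{alg:PC} outputs a $(\delta,\epsilon)$-equilibrium after $O(\delta^{-1/2})$ calls. The constant depends only on the parameters in Definition~\ref{def:class}.
\end{proposition}

Our next result shows that no deterministic method improves on the better of the two algorithms by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $\delta\ge0$ and $\epsilon>0$, and let $T$ be a positive integer with
\begin{equation}\label{eq:T}
T\le\min\left\{\frac1{700}\sqrt{\frac{\min\{\sigma RD,\ R^2\Lambda/\alpha\}}{\delta}},\ \ \frac12\left(\frac{\alpha D^2}{6144\,\epsilon}\right)^{1/\sigma}\right\}.
\end{equation}
For every deterministic algorithm that makes at most $T$ calls, there is an NGNEP satisfying (A1)--(A3) on which its output is not a $(\delta,\epsilon)$-solution. The game has two players, quadratic costs, Euclidean balls as base sets, and dimension $O(T^2)$. The costs and the matrix $A$ may be disclosed in advance.
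\end{theorem}

Combining the three statements gives the complexity.

\begin{corollary}\label{cor:tight}
Fix the parameters in Definition~\ref{def:class}. For all sufficiently small $\epsilon$ and all $0\le\delta\le\epsilon$, the deterministic oracle complexity of finding a $(\delta,\epsilon)$-solution, or a $(\delta,\epsilon)$-equilibrium, over games of arbitrary dimension is
\[
\Theta\big(\min\{\delta^{-1/2},\ \epsilon^{-1/\sigma}\}\big).
\]
\end{corollary}

Finally, we replace the oracle by communication between two players. The costs, base sets, right-hand sides and starting point are public. Each player knows its own columns of $A$ and $E$, has unlimited computing power, and must output its own strategy.

\begin{theorem}\label{thm:comm}
Let $\ell\ge1$ and $m$ be integers with $6\le m\le(\alpha D^2/(6144\epsilon))^{1/\sigma}$. There is a family of two-player NGNEPs satisfying (A1) and (A2) with the following properties.
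\begin{enumerate}
\item The matrices $A$ and $E$ have $O(m\ell)$ rows. Each strategy has $m+m2^\ell$ coordinates, of which only $m$ affect the rival's cost.
\item Suppose that a randomized protocol uses at most $m-5$ messages and, on every game in the family, finds a $(0,\epsilon)$-solution with probability at least $2/3$. Then it sends at least $c_02^\ell/m-m$ bits in the worst case, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Since $\ell$ is arbitrary, messages of $\mathrm{poly}(m,\ell)$ bits do not suffice. This covers decomposition methods that exchange prices, resource usage and cost-coupling variables at polynomial precision.

\section{Conclusions}\label{sec:conclu}
We have determined the deterministic, dimension-free trade-off between constraint violation and incentive error for strongly monotone NGNEPs with bounded multipliers, a feasible start and access to response sets. For $\delta\le\epsilon$, it has two regimes. Penalty continuation is optimal in the first and fractional relaxation in the second. Since $1/\sigma$ is unbounded as $\kappa$ grows, the model admits no bound polynomial in $1/\epsilon$ for exactly feasible solutions of merely monotone games.

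Three questions remain open here. We have not extended the oracle lower bound to randomized algorithms. The constants in our upper and lower bounds depend differently on $\kappa$. Algorithm~\ref{alg:FR} also stores every earlier move, and we have not determined how much memory the optimal exponent requires.

\appendix

\section{Proof of Lemma~\ref{lem:frac}}\label{app:frac}
Dividing a power series by $1-\zeta$ takes partial sums of its coefficients. Hence $\tau_t$ is the coefficient of $\zeta^t$ in $(1-\zeta)^{s-1}$, and $\Gamma_T$ is the coefficient of $\zeta^{T-1}$ in $(1-\zeta)^{s-2}$. The binomial series gives both products. Using $1+x\le e^x$, we get $\Gamma_T\le e^{(1-s)(1+\log T)}\le3T^{1-s}$.

Eq.~\eqref{eq:sym} follows by expanding its right-hand side and using $\sum_jc_j=1$.

For Eq.~\eqref{eq:skew}, let $\hat a(\varphi)=\sum_ta_te^{\mathrm it\varphi}$ and $F(\varphi)=(1-e^{\mathrm i\varphi})^s$. Parseval's identity gives
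\[
B_s^+(p,a)=\frac1{2\pi}\int_{-\pi}^{\pi}(\operatorname{Re}F)\,\hat p^*\hat a\,d\varphi,\qquad
B_s^-(p,a)=\frac{\mathrm i}{2\pi}\int_{-\pi}^{\pi}(\operatorname{Im}F)\,\hat p^*\hat a\,d\varphi .
\]
Since $\operatorname{Re}(1-e^{\mathrm i\varphi})\ge0$, we have $|\operatorname{Im}F|\le\tan(\pi s/2)\operatorname{Re}F$. The Cauchy--Schwarz inequality with weight $\operatorname{Re}F$ completes the proof. \qed

\section{Iteration Complexity Analysis of Fractional Relaxation}

\subsection{Technical lemmas}
By (A1), each cost is $\alpha$-strongly convex in the player's own strategy. Therefore
\begin{equation}\label{eq:sc}
\theta_\nu(x)-\theta_\nu(y,x^{-\nu})\le(x^\nu-y)^\top v_\nu(x)-\tfrac\alpha2\|x^\nu-y\|^2 .
\end{equation}
The first lemma justifies the stopping rule.

\begin{lemma}\label{lem:step}
The points $x_t$ and $z_t$ lie in $X$, and $\|z_t-x_t\|^2\le g_t/(2L)$. Moreover, $x_t$ is a $(0,2\kappa g_t)$-equilibrium.
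\end{lemma}
\begin{proof}
Feasibility follows by induction, because $X$ is convex and $\tau_t+\sum_{j\le t}c_j=1$. The optimality condition of the projection, tested at $x_t^\nu$, gives $2L\|x_t^\nu-y_t^\nu\|^2\le g_t^\nu$.

For every $\nu$, the point $y_t^\nu$ maximizes $(x_t^\nu-y)^\top v_\nu(x_t)-L\|x_t^\nu-y\|^2$ over the response set, and the maximum is at most $g_t$. Given $y$ in that set, evaluate this function at $x_t^\nu+(y-x_t^\nu)/(2\kappa)$ and multiply by $2\kappa$. We obtain
\[
(x_t^\nu-y)^\top v_\nu(x_t)-\tfrac\alpha2\|x_t^\nu-y\|^2\le2\kappa g_t .
\]
Now apply Eq.~\eqref{eq:sc}.
\end{proof}

The second lemma supplies the substitute for a potential.

\begin{lemma}\label{lem:pos}
Let $z_0,\dots,z_{T-1}\in\hat X$. Set $a_t=z_t-x_0$ and $p_t=v(z_t)-v(x_0)$ for $0\le t<T$, and set $a_t=p_t=0$ otherwise. Then $B_\sigma(p,a)\ge0$.
\end{lemma}
\begin{proof}
We have $p_t=v(x_0+a_t)-v(x_0)$ for every integer $t$. By (A1), the increments $\Delta a=a_t-a_{t-j}$ and $\Delta p=p_t-p_{t-j}$ satisfy
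\[
\Delta p^\top\Delta a\ge\alpha\|\Delta a\|^2,\qquad\|\Delta p-\alpha\Delta a\|^2\le(L^2-\alpha^2)\|\Delta a\|^2 .
\]
Write $V=B_\sigma^+(a,a)$. Eq.~\eqref{eq:sym} gives $B_\sigma^+(p,a)\ge\alpha V$ and $B_\sigma^+(p-\alpha a,p-\alpha a)\le(L^2-\alpha^2)V$. Since $B_\sigma^-(a,a)=0$, Eqs.~\eqref{eq:skew} and~\eqref{eq:sigma} yield
\[
|B_\sigma^-(p,a)|=|B_\sigma^-(p-\alpha a,a)|\le\tan(\pi\sigma/2)\sqrt{L^2-\alpha^2}\,V=\alpha V .
\]
Adding the symmetric and skew parts proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Run $T$ iterations without the stopping rule, and define $a$ and $p$ as in Lemma~\ref{lem:pos}. For $0\le t<T$, the update gives $z_t-x_t=a_t-\sum_jc_ja_{t-j}$. Summing over $t$, we get
\[
\sum_{t=0}^{T-1}(z_t-x_t)=\sum_{t=0}^{T-1}\tau_{T-1-t}\,a_t ,
\]
and this vector has norm at most $D\Gamma_T$. Lipschitz continuity and Lemma~\ref{lem:step} imply
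\[
g_t=(x_t-z_t)^\top v(x_t)\le(x_t-z_t)^\top v(z_t)+\tfrac12g_t .
\]
Consequently, by Lemma~\ref{lem:pos},
\[
\tfrac12\sum_{t=0}^{T-1}g_t\le-B_\sigma(p,a)-v(x_0)^\top\sum_{t=0}^{T-1}(z_t-x_t)\le GD\,\Gamma_T\le3GD\,T^{1-\sigma}.
\]
Some $t<T$ therefore satisfies $2\kappa g_t\le12\kappa GD\,T^{-\sigma}$. For the stated $T$, this triggers the stopping rule. Each iteration uses one call, and Lemma~\ref{lem:step} certifies the output. \qed

\section{Proof of Proposition~\ref{prop:penalty}}
All constants in this proof depend only on the parameters in Definition~\ref{def:class}. Condition (A3) implies
\begin{equation}\label{eq:mult}
(z-x^\star)^\top v(x^\star)\ge-\Lambda r(z)\quad\text{for all }z\in\hat X .
\end{equation}

\paragraph{Convergence of the iterates.} Let $\bar z_k$ minimize $\Psi_k$ over $\hat X$. The function $r^2/2$ is convex and $R^2$-smooth, and it vanishes at $x^\star$. Testing the optimality condition of $\bar z_k$ at $x^\star$ and using Eq.~\eqref{eq:mult}, we obtain
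\[
(\bar z_k-x^\star)^\top\Big(v(x_k)-v(x^\star)+\frac{\bar z_k-x_k}{\eta}\Big)\le\Lambda r(\bar z_k)-\frac{r(\bar z_k)^2}{2\epsilon_k}\le\frac{\Lambda^2\epsilon_k}{2}.
\]
The map $x\mapsto x-\eta v(x)$ is $q$-Lipschitz. Hence
\[
\|\bar z_k-x^\star\|\le q\|x_k-x^\star\|+\Lambda\sqrt{\eta/2}\,\omega^k .
\]
Strong convexity of $\Psi_k$ gives $\|x_{k+1}-\bar z_k\|\le\sqrt{2\eta}\,\omega^k$. By induction, both $\|x_k-x^\star\|$ and $\|\bar z_k-x^\star\|$ are at most $C_1\omega^k$, where
\[
C_1=\max\Big\{D,\ \frac{\Lambda\sqrt{\eta/2}+\sqrt{2\eta}}{\omega-q}\Big\}.
\]

\paragraph{Number of calls.} The function $\Psi_k$ is $L_k$-smooth with $L_k=1/\eta+R^2/\epsilon_k$. After $j$ steps, accelerated projected gradient has error at most $2L_k\|x_k-\bar z_k\|^2/(j+1)^2$~\citep[Theorem~4.4]{BT}. Thus $\lceil C_1\sqrt{8L_k}\rceil=O(\omega^{-k})$ steps suffice. Each step uses two calls, so the total is $O(\epsilon_K^{-1/2})$.

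\paragraph{Quality of the output.} Let $\hat x=x_{K+1}$. For all $z\in\hat X$,
\begin{equation}\label{eq:out}
\frac{r(\hat x)^2-r(z)^2}{2\epsilon_K}+(\hat x-z)^\top v(x_K)\le\epsilon_K+\frac{\|z-x_K\|^2}{2\eta}.
\end{equation}
Take $z=x^\star$. By Eq.~\eqref{eq:mult}, $(\hat x-x^\star)^\top v(x_K)\ge-\Lambda r(\hat x)-LC_1^2\epsilon_K$. Hence $r(\hat x)^2/(2\epsilon_K)-\Lambda r(\hat x)\le O(\epsilon_K)$, which gives $r(\hat x)=O(\epsilon_K)$.

Next let $z=(y,\hat x^{-\nu})$ with $y\in Y_\nu(\hat x)$, so that $r(z)\le r(\hat x)$. Since $\|\hat x-x_K\|^2=O(\epsilon_K)$, Eq.~\eqref{eq:out}, Lipschitz continuity and Young's inequality give
\[
(\hat x^\nu-y)^\top v_\nu(\hat x)\le C_2\big(\epsilon_K+\|\hat x^\nu-y\|^2\big)
\]
for a constant $C_2\ge\alpha$. Apply this bound to the admissible point $\hat x^\nu+\frac{\alpha}{2C_2}(y-\hat x^\nu)$ and use Eq.~\eqref{eq:sc}. The gain from deviating to $y$ is then at most $2C_2^2\epsilon_K/\alpha$. It remains to choose the first $K$ for which $\epsilon_K$ is below a sufficiently small constant multiple of $\delta$. \qed

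\section{Analysis of the Lower Bounds}

\subsection{Technical lemmas}
We use the notation of Section~\ref{sec:game}.

\begin{lemma}\label{lem:matrix}
The following statements hold.
\begin{enumerate}
\item[(i)] $P\succeq(\sigma/m)I$, and $\|u\|_P\le1$ for all $u\in\OCal$.
\item[(ii)] If $\xi_j=0$ for all $j>t$, then $\|\xi\|_P^2\ge\xi_t^2/(2\Gamma)$.
\item[(iii)] For the costs~\eqref{eq:cost}, $v$ is $1$-strongly monotone and $\kappa$-Lipschitz, and $\|v(0)\|\le2\sqrt2\,\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend vectors in $\br^m$ by zero to sequences on $\mathbb Z$. Then $y^\top Mu=B_{1-\sigma}(y,u)/\Gamma$.

(i) Keeping only the lags $j\ge m$ in Eq.~\eqref{eq:sym} gives $\|u\|_P^2\ge\tau_{m-1}\|u\|^2/\Gamma$. The products in Lemma~\ref{lem:frac} telescope to $\tau_{m-1}/\Gamma=\sigma/(m-1+\sigma)\ge\sigma/m$. A nonzero vertex of $\OCal$ consists of $t$ ones followed by zeros, and its squared $P$-norm is $\Gamma_t/\Gamma\le1$.

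(ii) For each lag $j$ in Eq.~\eqref{eq:sym}, keep only the term $(\xi_{t+j}-\xi_t)^2=\xi_t^2$.

(iii) By Eq.~\eqref{eq:skew}, the skew matrix $\tilde Q=P^{-1/2}QP^{-1/2}$ satisfies
\[
\|\tilde Q\|\le\tan(\pi(1-\sigma)/2)=\sqrt{\kappa^2-1}.
\]
The Jacobian of $v$ is $I+Z$, where $Z$ acts as $\left(\begin{smallmatrix}0&\tilde Q\\ \tilde Q&0\end{smallmatrix}\right)$ on $(P^{1/2}u^1,P^{1/2}u^2)$ and as zero on $(h^1,h^2)$. Since $Z$ is skew, $v$ is $1$-strongly monotone and $\|I+Z\|^2=1+\|Z\|^2\le\kappa^2$. The profile with $u^1=u^2=\one$ and $h^1=h^2=0$ has norm $\sqrt2$. At that profile, $\|v\|=\sqrt2\gamma\|P^{-1/2}\one\|\le\sqrt2$ by (i). Lipschitz continuity now bounds $\|v(0)\|$.
\end{proof}

Whenever $\|h^\nu\|^2=\gamma\|u^\nu\|^2$, the cost~\eqref{eq:cost} equals $f(u^\nu,u^{-\nu})$ up to a constant, where
\[
f(w,y)=\tfrac12(w-\one)^\top(P+\gamma I)(w-\one)+(w-\one)^\top Q(y-\one).
\]
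For $y\in\OCal$ with $y_m<1/2$, let $t$ be the first index with $y_t<1/2$. Define $J(y)$ by replacing the first $t$ coordinates of $y$ by ones. The next lemma shows that this response is profitable for at least one player.

\begin{lemma}\label{lem:jump}
Let $y,y'\in\OCal$ satisfy $y_m,y'_m<1/2$. Then $(J(y),y)\in\UCal$, and
\[
\big[f(y,y')-f(J(y'),y')\big]+\big[f(y',y)-f(J(y),y)\big]>\frac1{8\Gamma}.
\]
\end{lemma}
\begin{proof}
We have $J(y)\in\OCal$ and $y_{j+1}\le y_j\le J(y)_j$. For $j<t$, we have $J(y)_{j+1}=1\le2y_j$. For $j\ge t$, we have $J(y)_{j+1}=y_{j+1}\le y_j$. This proves the first claim.

Let $\xi=J(y)-y$. This vector vanishes beyond coordinate $t$ and agrees with $\one-y$ up to coordinate $t$. Because $M+\gamma I$ is lower triangular,
\[
\xi^\top(M+\gamma I)(\one-y)=\xi^\top(M+\gamma I)\xi=\xi^\top(P+\gamma I)\xi .
\]
The gradient of $f(\cdot,y)$ at $y$ is $(M+\gamma I)(y-\one)$. Lemma~\ref{lem:matrix}(ii) and $\xi_t>1/2$ therefore give
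\[
f(y,y)-f(J(y),y)=\tfrac12\xi^\top(P+\gamma I)\xi>\frac1{16\Gamma}.
\]
The same bound holds for $y'$. Since $Q$ is skew, $f(y,y')+f(y',y)=f(y,y)+f(y',y')$. Adding the two bounds completes the proof.
\end{proof}

We also need to convert a cost gain into a violation of the second condition in Definition~\ref{def:sol}. Suppose that $\theta_\nu$ is quadratic and $y\in Y_\nu(\bar x)$. The midpoint $\tilde y=(\bar x^\nu+y)/2$ is admissible, and
\begin{equation}\label{eq:mid}
(\bar x^\nu-\tilde y)^\top v_\nu(\tilde y,\bar x^{-\nu})=\tfrac12\big(\theta_\nu(\bar x)-\theta_\nu(y,\bar x^{-\nu})\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Normalization.} We construct a game with modulus $1$, diameter $4\sqrt2$ and matrix bound $5$. To recover the given parameters, let $\rho=D/(4\sqrt2)$. Dilate the base sets and right-hand sides by $\rho$, replace each cost by $\alpha\rho^2\theta_\nu(x/\rho)$, and multiply all constraints by $R/5$. This multiplies gains by $\alpha D^2/32$, residuals by $R\rho/5$, and multipliers by $5\alpha\rho/R$. The normalized bounds are therefore
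\[
\epsilon_0=\frac{32\epsilon}{\alpha D^2},\qquad\delta_0=\frac{5\delta}{R\rho},\qquad\Lambda_0=\frac{R\Lambda}{5\alpha\rho}.
\]
Set $m=2T$, $\chi=\frac12\min\{\sigma,\Lambda_0\}$, $\beta=\chi/m^2$ and $\gamma=m\beta^2$. Then $\gamma\le\sigma/m$, and Eq.~\eqref{eq:T} implies
\begin{equation}\label{eq:norm}
\delta_0\le\frac{\beta}{2000},\qquad\epsilon_0\le\frac1{192m^\sigma}\le\frac1{64\Gamma}.
\end{equation}

\paragraph{The instances.} Let $h^\nu\in\br^{n_0}$ with $n_0=m^2+4T+2$. Each $\hat X_\nu$ is the ball of radius $2$ centered at zero, and $x_0=0$. The inequality constraints are the $4m$ rows of Eq.~\eqref{eq:U}, multiplied by $\sqrt{\sigma/m}$. Before this multiplication, they have norm at most $\sqrt{13}$ as a map of $(u^1,u^2)$. Hence $\|A\|\le4$ by Lemma~\ref{lem:matrix}(i).

For an orthonormal family $\{a_{j,i}\}_{j,i\in[m]}$ in $\br^{n_0}$, define
\[
U=\sum_{j=1}^m\sum_{i=1}^{m-1}a_{j,i+1}a_{j,i}^\top,\qquad W=I-U .
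\]
Both players share the equality constraints
\begin{equation}\label{eq:key}
Wh^\nu-\beta\sum_{j=1}^mu_j^\nu a_{j,1}=0\qquad(\nu=1,2).
\end{equation}
Since $\|U\|\le1$ and $U^m=0$, we have $\|W\|\le2$ and $\|W^{-1}\|\le m$. Hence $\|E\|\le2+\beta\sqrt{m/\sigma}\le3$. Eq.~\eqref{eq:key} is equivalent to $h^\nu=Hu^\nu$, where
\[
Hu=\beta\sum_{j=1}^mu_j\sum_{i=1}^ma_{j,i},\qquad H^\top H=\gamma I .
\]

The profile with $u^\nu=\one$ and $h^\nu=H\one$ is feasible. Assign zero multipliers to the inequalities and $\mu^\nu=-W^{-\top}H\one$ to Eq.~\eqref{eq:key}. The derivative of player $\nu$'s Lagrangian in $h^\nu$ is $H\one+W^\top\mu^\nu=0$. Its derivative in $u^\nu$ is $-\gamma\one+H^\top H\one=0$. Also $\|\mu^\nu\|\le m\sqrt{\gamma m}=\chi\le\Lambda_0/2$. Together with Lemma~\ref{lem:matrix}(iii), this verifies (A1)--(A3).

\paragraph{The adversary.} Only the family $\{a_{j,i}\}$ is hidden. Call $\min\{j,i\}$ the \emph{layer} of $a_{j,i}$. Each query contains four vectors in $\br^{n_0}$, namely $h^1,h^2,\mu^1,\mu^2$. On receiving query $t$, the adversary chooses layer $t$ orthonormal and orthogonal to all earlier layers and to all such query vectors so far. After $T$ calls, it chooses the remaining layers in the same way, and also orthogonal to the two $h$-blocks of the output. The dimension $n_0$ leaves room for these choices. An algorithm that stops early is padded with dummy calls.

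We check that the answer to query $t$ depends only on layers $1,\dots,t$. The query vectors are orthogonal to all layers from $t$ onward. The maps $U$ and $U^\top$ raise a layer by at most one, and every $a_{j,1}$ lies in layer one. This settles the products with $E$ and $E^\top$. The gradient and the products with $A$ and $A^\top$ do not involve the hidden family.

Now consider $X_\nu(x^{-\nu})$. The product $Ex$ determines whether the rival's block satisfies Eq.~\eqref{eq:key}. If it does not, the response set is empty. If it does, then $\beta u_j^{-\nu}=a_{j,m}^\top h^{-\nu}=0$ for all $j\ge t$. By Eq.~\eqref{eq:U}, every response has $u_j^\nu=0$ for all $j>t$. Its block $h^\nu=Hu^\nu$ thus involves only layers $1,\dots,t$. All answers are therefore consistent with the final instance.

\paragraph{The output does not reach the last coordinates.} Suppose that the output $\bar x$ lies in $\hat X$ and satisfies $r(\bar x)\le\delta_0$, since otherwise we are done. Denote its blocks by $u^\nu$ and $h^\nu$, and let $e^\nu$ be the left-hand side of Eq.~\eqref{eq:key}. For $j>T$,
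\[
\sum_{i=1}^ma_{j,i}^\top e^\nu=a_{j,m}^\top h^\nu-\beta u_j^\nu=-\beta u_j^\nu .
\]
The Cauchy--Schwarz inequality gives $\beta^2\sum_{j>T}(u_j^\nu)^2\le m\delta_0^2$. By Eq.~\eqref{eq:norm}, each player has an index $j>T$ with $|u_j^\nu|\le\sqrt2/2000$.

Let $\vartheta=1/(2000m)$. The violations of the unscaled rows of Eq.~\eqref{eq:U} sum to at most $\sqrt{4m}\sqrt{m/\sigma}\,\delta_0\le\vartheta$. In particular, $-\vartheta\le u_j^\nu\le1+\vartheta$, and $u_i^\nu\le u_j^\nu+\vartheta$ for $i\ge j$. Define
\[
y_j^\nu=\min\big\{1,\max\{0,u_j^\nu,\dots,u_m^\nu\}\big\}.
\]
Then $y^\nu\in\OCal$, $\|y^\nu-u^\nu\|_\infty\le\vartheta$ and $y_m^\nu<1/2$. By Lemma~\ref{lem:jump}, there is a player $\nu$ for whom $J=J(y^{-\nu})$ satisfies
\begin{equation}\label{eq:gain}
f(y^\nu,y^{-\nu})-f(J,y^{-\nu})>\frac1{16\Gamma}.
\end{equation}

\paragraph{An admissible deviation.} Set
\[
w=\min\big\{\max\{u^\nu,J-2\vartheta\one\},\ J+2\vartheta\one\big\},\qquad\tilde h=h^\nu-Hu^\nu=W^{-1}e^\nu .
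\]
Then $\|w-J\|_\infty\le2\vartheta$ and $\|\tilde h\|\le m\delta_0\le\vartheta$. We claim that $(P^{1/2}w,Hw+\tilde h)\in Y_\nu(\bar x)$. This deviation leaves the equality residual unchanged. With $u^{-\nu}$ fixed, the inequalities that involve player $\nu$ are of three kinds.
\begin{itemize}
\item The upper bounds $w_1\le1$ and $w_{j+1}\le2u_j^{-\nu}$ are satisfied by $J-2\vartheta\one$, since $(J,y^{-\nu})\in\UCal$. As $w\le\max\{u^\nu,J-2\vartheta\one\}$, their violations do not increase.
\item The lower bounds $w_m\ge0$ and $w_j\ge u_{j+1}^{-\nu}/2$ are satisfied by $J+2\vartheta\one$. As $w\ge\min\{u^\nu,J+2\vartheta\one\}$, their violations do not increase.
\item The relaxed ordering constraint $z_{j+1}\le z_j+(u_{j+1}^\nu-u_j^\nu)_+$ holds for $z=u^\nu$ and for $z=J\pm2\vartheta\one$. It is preserved by coordinatewise maxima and minima, so it holds for $w$.
\end{itemize}
It remains to check the base set. The absolute row sums of $P$ and $Q$ are at most $2/\Gamma$ and $1/\Gamma$, respectively. Hence $\|w\|_P\le1+2\vartheta\sqrt{2m}<1.1$. Also $\sqrt{\gamma m}=\chi/m\le1/4$, so $\|Hw+\tilde h\|\le2\sqrt{\gamma m}+\vartheta<0.6$. The deviation thus lies in $\hat X_\nu$, which proves the claim.

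\paragraph{The deviation is profitable.} Its cost gain is
\[
f(u^\nu,u^{-\nu})-f(w,u^{-\nu})+\tilde h^\top H(u^\nu-w).
\]
The row-sum bounds and $\gamma\le1/\Gamma$ show that $f$ is $(10m/\Gamma)$-Lipschitz in the $\ell_\infty$-norm on $[-1,2]^{2m}$. The first two terms therefore differ from the left-hand side of Eq.~\eqref{eq:gain} by at most $30m\vartheta/\Gamma$. The last term has absolute value at most $3\vartheta\sqrt{\gamma m}\le m\vartheta/\Gamma$. So the gain exceeds
\[
\frac1{16\Gamma}-\frac{31}{2000\Gamma}>\frac1{32\Gamma}.
\]
By Eqs.~\eqref{eq:mid} and~\eqref{eq:norm}, $\bar x$ is not a $(\delta_0,\epsilon_0)$-solution. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}
In $k$-step pointer chasing, players $1$ and $2$ hold maps $\phi_1,\phi_2:[n]\to[n]$, respectively. Starting from $1$, the maps are applied alternately $k$ times, beginning with $\phi_1$. The task is to compute the parity of the result. By~\citet[Corollary~1.3]{MYZ}, every randomized $(k-1)$-round protocol with error at most $1/3$ in which player $1$ speaks first communicates $\Omega(n/k+k)$ bits.

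Take $n=2^\ell$, and label the elements of $[n]$ by distinct $\ell$-bit strings. We use the costs~\eqref{eq:cost} with $\gamma=\sigma/m$, the starting point $x_0=0$, and the same scaling as above. Let $h^\nu\in\br^{[m]\times[n]}$, and let $\hat X_\nu$ be the ball of radius $2$ intersected with $\{h^\nu\ge0\}$. In addition to Eq.~\eqref{eq:U}, impose for both players
\[
\sum_{a\in[n]}h_{j,a}^\nu=\sqrt\gamma\,u_j^\nu\quad(j\in[m]),\qquad\sum_{a\ne1}h_{1,a}^\nu=0,
\]
and, for all $j\in[m-1]$, $i\in[\ell]$ and $c\in\{0,1\}$,
\begin{equation}\label{eq:bits}
\sum_{a:\ \mathrm{bit}_i(a)=c}h_{j+1,a}^\nu\ \le\ 2\sum_{a:\ \mathrm{bit}_i(\phi_{-\nu}(a))=c}h_{j,a}^{-\nu}.
\end{equation}
There are $O(m\ell)$ rows, and the columns of player $\nu$ depend only on $\phi_\nu$.

Define $\pi_1^\nu=1$ and $\pi_{j+1}^\nu=\phi_{-\nu}(\pi_j^{-\nu})$. We claim that, at every feasible profile, $h_{j,\cdot}^\nu$ is supported on $\pi_j^\nu$. This holds for $j=1$. Suppose that it holds at level $j$ for both players, and let $a\ne\pi_{j+1}^\nu$. Choose a bit $i$ in which these two labels differ, and put $c=\mathrm{bit}_i(a)$. The right-hand side of Eq.~\eqref{eq:bits} vanishes, so $h_{j+1,a}^\nu=0$.

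With these supports, each row of Eq.~\eqref{eq:bits} reads either $0\le0$ or $u_{j+1}^\nu\le2u_j^{-\nu}$. Moreover, $\|h^\nu\|^2=\gamma\|u^\nu\|^2\le1$, so the ball constraint is inactive. The feasible profiles therefore correspond bijectively to $\UCal$, and the costs reduce to $f$.

After normalization, the tolerance is at most $1/(64\Gamma)$. Lemma~\ref{lem:jump} and Eq.~\eqref{eq:mid} show that a $(0,\epsilon)$-solution has $u_m^\nu\ge1/2$ for some $\nu$. By Eq.~\eqref{eq:U}, both players then have $u_{m-1}^\nu>0$. Each can thus read $\pi_{m-1}^\nu$ from its own strategy. One of these two pointers is the result of pointer chasing with $k=m-2$.

Given a protocol with at most $m-5$ messages, let the player holding that pointer announce its parity. Add one-bit dummy messages so that player $1$ speaks first and there are exactly $m-3=k-1$ rounds. These changes add at most $m$ bits. The pointer-chasing bound now gives the theorem. \qed

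\end{document}
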